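\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\GH}{\Gamma_H}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Exact Recovery and H\"older Rates for Activation Fronts of Known Waveform by Convex Spatiotemporal Regularization in Electrocardiographic Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrocardiographic imaging (ECGI) is an elliptic Cauchy problem, whose stability under Sobolev priors is only logarithmic.
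We prove that convex space--time priors overcome this barrier for activation fronts.
We consider one beat in which each epicardial point follows a known waveform with an unknown delay.
The torso is three-dimensional with Lipschitz conductivity, and geometry and conductivity are analytic near the epicardium and near a patch covered by electrodes.
If the travel times of the tissue are known, and H\"older Riemannian near the activation sites, a convex constraint coupling space and time recovers the beat exactly from finitely many noise-free electrodes.
Their number depends on bounds for the conduction speed and for the number of simultaneous sites, but not on the total number of sites.
If the tissue is unknown but analytic, temporal monotonicity alone yields the $L^1$-error $C(\delta+e^{-\sqrt{N_\Sigma}})^\theta$ for noise level $\delta$ and $N_\Sigma$ electrodes, including at collisions and caustics, with $C$ and $\theta>0$ depending on the beat.
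For waveforms with a sharp upstroke, a bound of the same form holds for a merely H\"older continuous line of block swept by an analytic front.
In contrast, the worst-case error is at best logarithmic for frame-by-frame methods, for linear methods, and, in unknown smooth tissue, for all methods.
\end{abstract}

\section{Introduction}
Each heartbeat is triggered by a front of electrical activation that starts at a number of sites and travels through the myocardium.
Electrocardiographic imaging tries to recover this process from potentials on the chest.
The torso damps fine spatial detail exponentially, and Sobolev bounds on the unknown restore only logarithmic stability~\cite{Al09,Be07}.

Recent variational methods therefore regularize jointly in space and time~\cite{Ha25,Ka26}.
Haas et al.~\cite{Ha26} adapt the multivariate Fields-of-Experts (FoE) model~\cite{Du25} and couple the surface gradient with learned temporal filters through a smoothed $\ell^\infty$-norm.
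They report smaller errors than with Tikhonov and total variation regularization, and for convex potentials they prove that the discrete minimizers converge to a minimizer of the regularized energy.
This leaves open how close such a minimizer is to the true potential.
In particular, can temporal structure change the degree of ill-posedness, or does it only improve constants?

We study this question in the classical activation model~\cite{Cu84}, where the source is a fixed waveform shifted by an activation map $\tau$.
Fitting $\tau$, or the sites of an eikonal model~\cite{Gr21}, is a nonconvex problem.
Experiments in a volumetric model show that very different site configurations can fit the same 12-lead ECG~\cite{Gr24}.
Messnarz et al.~\cite{Me04} introduced the convex constraint of monotonicity in time, and Erem et al.~\cite{Er14} derived a convex relaxation of the activation problem.
We are not aware of a recovery guarantee or a convergence rate for these formulations.

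In this work, we analyze two idealized versions of the convex expert of~\cite{Ha26}.
The first is purely temporal and enforces monotonicity.
The second retains the $\ell^\infty$-coupling and enforces a causality condition.
For a known waveform, and under the assumptions on the torso in Section~\ref{sec:forward}, we prove the following.
\begin{enumerate}
\item \emph{Known tissue.}
Let the travel times be known and H\"older Riemannian near the sites. Elsewhere they may be rough.
Then the coupled prior recovers any finite number of sites exactly from a fixed finite set of noise-free electrodes, given bounds on the conduction speed and on the number of simultaneous sites.
For a sharp upstroke, recovery is H\"older stable (Theorem~\ref{th:exact}).
\item \emph{Unknown tissue.}
In analytic tissue, the temporal prior converges at a H\"older rate once $N_\Sigma\ge\log^2(1/\delta)$.
It uses no spatial regularization and no information on speeds or sites.
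The exponent depends on the true beat (Theorem~\ref{th:holder}).
\item \emph{Rough interfaces.}
For a sharp upstroke, the temporal prior also recovers, at a H\"older rate, a H\"older continuous line of block swept by an analytic front (Theorem~\ref{th:block}).
\item \emph{Lower bounds.}
The worst-case error is at best logarithmic for frame-by-frame methods in the third setting, for linear methods in a model with one site and known analytic tissue, and for all methods if the unknown tissue is only bounded in $C^s$ (Theorem~\ref{th:lower}).
\end{enumerate}

Several ideas in the proofs have earlier sources.
That a new activation site leaves a recognizable signature in the data goes back to Huiskamp and Greensite~\cite{Hu97}.
Test functions with prescribed signs are the usual certificates for recovering positive measures and binary images~\cite{Ca12,Ma12}.
Henrion, Korda, and Lasserre~\cite{He23} represent nonsmooth functions as minimizers of polynomials, and Definition~\ref{def:tame} is a local analytic variant of their idea.
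Analyticity is known to give H\"older stability on finite-dimensional families~\cite{Ca26}.
Here, the competing solutions range over an infinite-dimensional convex set, which in Theorems~\ref{th:holder} and~\ref{th:block} carries no spatial regularity at all.

We first describe the model and the regularizers, then derive observation estimates, prove the three recovery theorems, and finally establish the lower bounds.

\section{Methods}
This section fixes the measurement model, the class of signals, and the two convex priors.

\subsection{Forward Problem}\label{sec:forward}
Let $\Omega_0\subset\R^3$ be a bounded domain whose boundary consists of two disjoint closed connected surfaces, the epicardium $\GH$ and the body surface $\Gamma$.
We fix a coordinate disc $\Sigma_0\subset\Gamma$ and a number $\kappa\ge1$, and assume the following throughout.
\begin{enumerate}
\item[(A1)] $\GH$ is real analytic. $\Gamma$ is $C^2$, and analytic near $\overline{\Sigma}_0$.
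The conductivity $\sigma$ is symmetric, uniformly elliptic, Lipschitz on $\overline\Omega_0$, and analytic near $\GH\cup\overline\Sigma_0$.
\item[(A2)] The electrodes $\Sigma_1,\dots,\Sigma_{N_\Sigma}\subset\Gamma$ are disjoint, open, and connected.
For $x\in\Sigma_0$ and $\kappa N_\Sigma^{-1/2}\le r\le1$, the ball $B_r(x)$ contains at least $r^2N_\Sigma/\kappa^2$ of them.
\end{enumerate}
Unless stated otherwise, the constants $c,C,\theta>0$ depend on the electrodes only through $\kappa$.

For an epicardial potential $f$, let $\Phi_f$ solve
\[
\operatorname{div}(\sigma\nabla\Phi_f)=0\ \text{ in }\Omega_0,\qquad
\sigma\nabla\Phi_f\cdot\mathbf n=0\ \text{ on }\Gamma,\qquad
\Phi_f=f\ \text{ on }\GH .
\]
As in~\cite{Ha26}, the measurement $A[f]_i$ is the mean of $\Phi_f$ over $\Sigma_i$.
We write $|z|_\Sigma^2=N_\Sigma^{-1}\sum_iz_i^2$.
With $\Omega_r=\{x\in\Omega_0:\operatorname{dist}(x,\GH)>r\}$, we have for all $s\ge0$ and small $r>0$
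\begin{equation}\label{eq:apriori}
\norm{\Phi_f}_{L^\infty(\Omega_r)}\le C\norm{f}_{H^{-s}(\GH)} .
\end{equation}
Indeed, the solution of the adjoint problem with an $L^2$-source in $\Omega_{r/2}$ is smooth near $\GH$.
Green's formula then gives the bound in $L^2(\Omega_{r/2})$, and local boundedness of solutions gives~\eqref{eq:apriori}.
Thus $A$ extends to distributions, and $A[f]_i=\langle f,\ell_i\rangle$ with smooth \emph{lead fields} $\ell_i$.

Up to sign, $\ell_i$ is the conormal derivative of the solution that vanishes on $\GH$ and has flux $\one_{\Sigma_i}/|\Sigma_i|$ on $\Gamma$.
By the same duality, this solution is bounded in $L^2$ near $\GH$, uniformly in the electrode.
Solutions of analytic elliptic Dirichlet or Neumann problems with zero boundary data are analytic up to the boundary, with bounds in terms of their local $L^2$-norm~\cite{Mo66}.
Hence
\begin{equation}\label{eq:leads}
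\text{all $\ell_i$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\GH$.}
\end{equation}

\subsection{Inverse Problem}
Let $k\neq0$ be a known finite signed measure on $[0,L]$.
It defines the waveform $U(t)=k((-\infty,t])$.
For a measurable activation map $\tau:\GH\to[0,T]$, the true potential is
\[
u^\dagger(x,t)=U(t-\tau(x))=(k*v^\dagger)(x,t),\qquad v^\dagger=\one_{\{t\ge\tau(x)\}},
\]
where $*$ is convolution in time.
On $\T=(0,T+L)$ we observe $z$ with $\norm{z-A[u^\dagger]}\le\delta$, where $\norm{z}^2=\int_\T|z|_\Sigma^2\dx t$.
Modeling errors may be included in $\delta$.

Let $\hat k(\omega)=\int e^{-i\omega t}\dx k(t)$.
We say that the waveform has a \emph{sharp upstroke} if, for some $\gamma\in\R$ and $p\in\mathbb N$,
\begin{equation}\label{eq:sharp}
|\hat k(\omega-i\gamma)|\ge c(1+|\omega|)^{-p}\qquad\text{for all }\omega\in\R .
\end{equation}
The step function satisfies~\eqref{eq:sharp}.
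So does every continuous piecewise affine waveform, because its first knot dominates for large $\gamma$.

The tissue is described by a \emph{travel-time metric}, by which we mean a length metric $d$ on $\GH$ with
$\Lambda^{-1}|x-y|\le d(x,y)\le\Lambda|x-y|$.
This allows anisotropy and slowly conducting scars of any shape.
We call $d$ \emph{analytic} or \emph{H\"older Riemannian} on an open set if it locally agrees there with the distance of a Riemannian metric $g$ with analytic or H\"older continuous coefficients, respectively.
Finitely many sites $x_j$ with onset times $t_j$ generate the eikonal activation map
\begin{equation}\label{eq:eikonal}
\tau(x)=\min_j\{t_j+d(x,x_j)\},
\end{equation}
which we assume to take values in $[0,T]$.
After discarding sites without effect, we have
\begin{equation}\label{eq:active}
t_j<t_i+d(x_i,x_j)\qquad\text{for }i\ne j .
\end{equation}

\subsection{Spatiotemporal Regularizer}
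We write the unknown as $u=k*v$, where $v$ is Borel measurable, right-continuous in time, $0$ for $t<0$, and $1$ for $t\ge T$.
Thus $v$ is the response of $u$ to the temporal filter that inverts $k$, and $v=u$ for the step waveform.
Consider
\[
R_0(v)=\int_{\GH\times\R}|\partial_tv|,\qquad
R_g(v)=\int_{\GH\times\R}\max\{|\nabla_{\GH}v|_g,|\partial_tv|\}.
\]
The functional $R_g$ is the convex expert of~\cite{Ha26} without smoothing and without its zero-order and quadratic terms.
It acts on $v$, its temporal filter is the derivative, and it measures the gradient in the tissue metric.

Both functionals are at least $\int\partial_tv=|\GH|$.
The minimizers of $R_0$ form the convex set
\[
\Ccal=\{v: v(x,\cdot)\text{ is nondecreasing for all }x\}.
\]
For smooth $v$ and $g$, the value $R_g(v)=|\GH|$ is attained exactly if $|\nabla_{\GH}v|_g\le\partial_tv$.
Integrating this inequality along paths gives a condition that makes sense for every travel-time metric:
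\[
\Ccal_d=\{v\in\Ccal: v(y,t+d(x,y))\ge v(x,t)\text{ for all }x,y,t\}.
\]
This set is convex, and it contains $v^\dagger$ whenever $\tau$ has the form~\eqref{eq:eikonal}.

A \emph{reconstruction} is any $v$ in $\Ccal$, or in $\Ccal_d$, with $\norm{A[k*v]-z}\le2\delta$.
Finding one is a convex least-squares problem.
We state all results in terms of
\[
\Delta(v)=\norm{A[k*(v-v^\dagger)]},\qquad
\varepsilon(v)=\Delta(v)+e^{-\sqrt{N_\Sigma}},
\]
and note that every reconstruction has $\Delta(v)\le3\delta$.

For $v\in\Ccal$, let $\mu_x$ be the probability measure on $[0,T]$ with distribution function $v(x,\cdot)$, and set $\mu=\mu_x(\mathrm dt)\dx S(x)$.
The measure $\mu^\dagger$ is defined from $v^\dagger$ in the same way.
The error on $K\subset\GH$ is
\[
\Ecal_K(v)=\norm{v-v^\dagger}_{L^1(K\times\R)}=\int_{K\times\R}|t-\tau(x)|\dx\mu .
\]
It bounds the $L^1(K)$-error of the estimated activation map $\int_0^T(1-v)\dx t$ and, up to the total variation of $k$, the $L^1$-error of the potential.

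\section{Observation Estimates}
In this section, we identify functionals of the error that the data control with a H\"older modulus.

We call a sequence $(F_n)_n$ of smooth functions on a Euclidean space \emph{admissible} if the supports lie in one compact set and
$|\partial^\alpha F_n|\le C(Cn)^{|\alpha|}$ for $|\alpha|\le n$.
For a compact subset of an open set, there is an admissible sequence with values in $[0,1]$ that equals $1$ on the former and is supported in a fixed compact part of the latter~\cite[Theorem~1.4.2]{Ho90}.
These are the Ehrenpreis cutoffs.
By the Leibniz rule, admissibility is preserved by products, and by multiplication with a function that is analytic near the common support.
Functions on $\GH$ are extended constantly along normals, which preserves analyticity.

We start with a single time frame.

\begin{lemma}\label{lem:frame}
For $s\ge0$ there are $R,C>0$ and $\theta_0\in(0,1)$ such that, for all real $f$ with $\norm f_{H^{-s}(\GH)}\le1$ and all entire functions $h$ on $\mathbb C^3$,
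\[
|\langle f,h\rangle|\le C\sup_{|\zeta|\le R}|h(\zeta)|\,\big(|A[f]|_\Sigma+e^{-\sqrt{N_\Sigma}}\big)^{\theta_0}.
\]
\end{lemma}
\begin{proof}
Set $a=|A[f]|_\Sigma$ and $\epsilon=a+e^{-\sqrt{N_\Sigma}}$.
We may assume that $\epsilon$ is small.
By~\eqref{eq:apriori} and analytic regularity, the trace of $\Phi_f$ is analytic on $\Sigma_0$ with uniform bounds.
In the chart $\Sigma_0$, take admissible cutoffs $\chi_n$ equal to $1$ on a smaller disc $\Sigma'$.
Let $F=\chi_n\Phi_f$ with $n=\lfloor c_1\log(1/\epsilon)\rfloor\le c_1\sqrt{N_\Sigma}$.
Kolmogorov's inequality on the line gives
\[
\norm{\partial_jF}_\infty\le2\norm F_\infty^{1-1/n}\norm{\partial_j^nF}_\infty^{1/n}\le Cn\norm F_\infty^{1-1/n}.
\]
Hence either $\norm F_\infty\le e^{-n}$ or $\norm{\nabla F}_\infty\le Cn\norm F_\infty$.
In the second case, $|\Phi_f|\ge\norm F_\infty/2$ on $\Gamma\cap B_r(x_*)$, where $x_*$ maximizes $|F|$ and $r=c_2/n$ with $c_2$ independent of $c_1$.
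For $c_1\le c_2/\kappa$, assumption (A2) applies to this ball.
On each electrode inside it, $\Phi_f$ has constant sign, so $a\ge r\norm F_\infty/(2\kappa)$.
In both cases,
\[
\sup_{\Sigma'}|\Phi_f|\le e^{-n}+Cna\le C\epsilon^{c}.
\]
By interpolation with the uniform $C^2$-bound, the $H^{1/2}(\Sigma')$-norm is also bounded by a power of $\epsilon$.

We now use interior stability for the Cauchy problem with Lipschitz coefficients~\cite[Theorem~1.7]{Al09}.
It states that a solution in a connected domain, with $L^2$-norm at most $1$ and with Cauchy data of size $\eta$ in $H^{1/2}\times H^{-1/2}$ on an open Lipschitz part of the boundary, has $L^2$-norm at most $C\eta^\theta$ on a given compact subset.
Applying it in $\Omega_{r'}$ for a small fixed $r'$, we obtain $\norm{\Phi_f}_{L^2(K)}\le C\epsilon^{\theta_0}$ for any fixed compact $K\subset\Omega_0$.

Finally, we solve $\operatorname{div}(\sigma\nabla\varphi)=0$ with $\varphi=0$ and $\sigma\nabla\varphi\cdot\mathbf n=h$ on $\GH$.
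By the linear Cauchy--Kovalevskaya theorem~\cite[Theorem~9.4.5]{Ho90}, the solution exists in a collar of $\GH$ that is independent of $h$, and $\norm\varphi_{C^1}\le C\sup_{|\zeta|\le R}|h|$ there.
Let $\chi$ be a cutoff in this collar that equals $1$ near $\GH$.
Green's formula gives
\[
\langle f,h\rangle=\int_{\Omega_0}\Phi_f\operatorname{div}(\sigma\nabla(\chi\varphi))\dx x .
\]
The integrand is supported in a fixed compact subset of $\Omega_0$, which proves the claim.
\end{proof}

Next, we remove the waveform.

\begin{lemma}\label{lem:deconv}
Let $a\in L^\infty(\R)$ vanish outside $[0,T]$.
Then $|\hat a(\omega)|\le Ce^{C|\omega|}\norm{k*a}_{L^1}$ for $\omega\in\R$.
Under~\eqref{eq:sharp}, we also have $|\int\psi a\dx t|\le C\norm\psi_{C^q}\norm{k*a}_{L^1}$ for all $\psi\in C^q(\R)$, where $q=p+2$.
\end{lemma}
\begin{proof}
We use the classical division argument for entire functions.
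Fix $\omega_0\in\R$ with $\hat k(\omega_0)\ne0$, and consider the disc with center $\omega_0$ and radius $2|\omega-\omega_0|+1$.
On it, $|\hat k|\le B$ and $|\hat k\hat a|\le B\norm{k*a}_{L^1}$ with $B=Ce^{C|\omega|}$.
Thus $\log|\hat a|\le\log\norm{k*a}_{L^1}+\log(B/|\hat k|)$, and the last term is nonnegative and superharmonic.
The Poisson kernel at $\omega$ is at most $3$ and $\log|\hat a|$ is subharmonic, so
\[
\log|\hat a(\omega)|\le\log\norm{k*a}_{L^1}+3\log\big(B/|\hat k(\omega_0)|\big).
\]
Under~\eqref{eq:sharp}, the Fourier transform of $e^{-\gamma t}a$ is bounded by $C(1+|\omega|)^p\norm{k*a}_{L^1}$.
The second claim follows from Parseval's identity for $e^{-\gamma t}a$ and $e^{\gamma t}\psi$, after cutting off $\psi$ outside a neighborhood of $[0,T]$.
\end{proof}

Combining both lemmas, we can test the error with localized functions.

\begin{lemma}\label{lem:test}
Let $(F_n)_n$ be admissible on $\R^3\times\R$.
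For $v\in\Ccal$, $w=\mu-\mu^\dagger$, and $n\ge5$,
\[
\Big|\int F_n\dx w\Big|\le C\big(e^{-n}+e^{Cn}\varepsilon(v)^{\theta_0}\big).
\]
Under~\eqref{eq:sharp}, the same bound holds for $\psi(t)F_n$ with the additional factor $\norm\psi_{C^{q+3}}$.
The constants do not depend on $\tau$.
\end{lemma}
\begin{proof}
For $\xi\in\R^3$, let $a_\xi(t)=\int_{\GH}(v-v^\dagger)e^{-i\xi\cdot x}\dx S$.
The function $k*(v-v^\dagger)$ is uniformly bounded and vanishes for $t\notin\overline\T$.
Lemma~\ref{lem:frame} at each time and Jensen's inequality give $\norm{k*a_\xi}_{L^1}\le Ce^{R|\xi|}\varepsilon(v)^{\theta_0}$.
As a measure on $\R^4$, $w$ has the Fourier transform $\hat w(\xi,\omega)=i\omega\hat a_\xi(\omega)$.
Lemma~\ref{lem:deconv} therefore yields, with $\zeta=(\xi,\omega)$,
\begin{equation}\label{eq:what}
|\hat w(\zeta)|\le C\min\{1,e^{C|\zeta|}\varepsilon(v)^{\theta_0}\}.
\end{equation}
Integration by parts gives $|\hat F_n(\zeta)|\le C\min\{1,(C_1n/|\zeta|)^n\}$.
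We split Parseval's integral at $|\zeta|=e^2C_1n$.
The inner part is at most $Ce^{Cn}\varepsilon(v)^{\theta_0}$, and the outer part is at most $Cn^4e^{-2n}$.

Under~\eqref{eq:sharp}, the second part of Lemma~\ref{lem:deconv} gives $|\hat w|\le C(1+|\omega|)^{q+1}e^{R|\xi|}\varepsilon(v)^{\theta_0}$.
We cut off $\psi$ as before and convolve with $\hat\psi$.
This shows that $\psi w$ satisfies~\eqref{eq:what} with the factor $\norm\psi_{C^{q+3}}$, and the same splitting applies.
\end{proof}

For finitely many admissible sequences and small $\varepsilon(v)$, the choice $n=\lfloor c\log(1/\varepsilon(v))\rfloor$ with small $c$ bounds all right-hand sides in Lemma~\ref{lem:test} by
\begin{equation}\label{eq:eps}
\epsilon=C\varepsilon(v)^{\theta_1}\qquad\text{for some }\theta_1>0 .
\end{equation}
Since all errors below are bounded, it always suffices to treat small $\varepsilon(v)$ or small $\Delta(v)$.

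\section{Convergence}
We now prove the three recovery theorems.

\subsection{Known Tissue}
We first show that the span $\Lcal$ of the lead fields contains substitutes for polynomials with prescribed zeros.
The estimate remains uniform when the zeros cluster.
Fix a closed ball $B\supset\GH$, and write $\norm P=\max_B|P|$.

\begin{lemma}\label{lem:virtual}
For $m\ge1$ and $\eta>0$ there is $N_0$ such that the following holds if $N_\Sigma\ge N_0$.
For all $p_1,\dots,p_{m'}\in\GH$ with $1\le m'\le m$, and every polynomial $P$ on $\R^3$ of degree less than $3m'$, there is $\ell\in\Lcal$ with
\[
|\ell(x)-P(x)|\le\eta\norm P\prod_{i=1}^{m'}|x-p_i|^3\qquad\text{on }\GH .
\]
\end{lemma}
\begin{proof}
Let $s=3m+2$.
The $H^s(\GH)$-distance from $P$ to $\Lcal$ is the supremum of $\langle f,P\rangle$ over all $f$ with $\norm f_{H^{-s}}\le1$ and $A[f]=0$.
By Lemma~\ref{lem:frame}, it is at most $C\norm Pe^{-\theta_0\sqrt{N_\Sigma}}$.
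We combine the orthogonal projection onto $\Lcal$ with the Sobolev embedding and a linear extension operator.
This gives a linear map $E$ from these polynomials to $C^{3m}(B)$ with $(P+EP)|_{\GH}\in\Lcal$ and $\norm E\le Ce^{-\theta_0\sqrt{N_\Sigma}}$.

Let $\Pi$ be Kergin interpolation at the nodes $p_i$, each repeated three times.
By Micchelli's integral formula~\cite{Mi80}, $\Pi$ maps $C^{3m'}(B)$ boundedly to the polynomials of degree less than $3m'$, and
\[
|F(x)-\Pi F(x)|\le C\norm F_{C^{3m'}}\prod_i|x-p_i|^3 .
\]
Both bounds are independent of the nodes.
For large $N_\Sigma$, the equation $Q+\Pi EQ=P$ therefore has a polynomial solution with $\norm Q\le2\norm P$.
Then $\ell=Q+EQ=P+(EQ-\Pi EQ)$ has the required properties.
\end{proof}

\begin{theorem}[Exact recovery]\label{th:exact}
Let $m\ge1$ and $\Lambda\ge1$.
There is $N_0$, depending only on $m$, $\Lambda$, the torso, and $\kappa$, such that the following holds if $N_\Sigma\ge N_0$.
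Let $\tau$ be given by~\eqref{eq:eikonal} with any finite number of sites, at most $m$ of which share an onset time.
Assume that $d$ has constant $\Lambda$ and is H\"older Riemannian near the sites.
\begin{enumerate}
\item If $v\in\Ccal_d$ and $\Delta(v)=0$, then $v=v^\dagger$ almost everywhere.
\item Under~\eqref{eq:sharp}, $\Ecal_{\GH}(v)\le C\Delta(v)^\theta$ for all $v\in\Ccal_d$.
Here $C$ and $\theta>0$ may also depend on $d$, the sites, the onset times, the waveform, and the electrodes.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that the data force $v$ to fire at each site in turn, after which causality propagates the front.
Write $\Delta=\Delta(v)$.
For $\ell\in\Lcal$, the function $a_\ell(t)=\int_{\GH}\ell\,(v-v^\dagger)\dx S$ satisfies $\norm{k*a_\ell}_{L^1}\le C\norm\ell_\infty\Delta$.
Under~\eqref{eq:sharp}, Lemma~\ref{lem:deconv} gives
\begin{equation}\label{eq:leadtest}
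\Big|\int\psi\,a_\ell\dx t\Big|\le C\norm\ell_\infty\norm\psi_{C^q}\Delta .
\end{equation}
If $\Delta=0$, the first part of that lemma gives $a_\ell=0$ a.e., so~\eqref{eq:leadtest} holds with $q=0$ for every waveform.

Let $s_1<\dots<s_J$ be the distinct onset times.
Let $v_j$ be the indicator function of the space--time region activated by the sites with onset at most $s_j$, so that $v_0=0$ and $v_J=v^\dagger$.
We prove by induction that
\begin{equation}\label{eq:induction}
e_j:=\int_{\GH\times\R}(v_j-v)_+\le C\Delta^{\theta}
\end{equation}
with $C$ and $\theta>0$ depending on $j$.
Clearly $e_0=0$.

Let $p_1,\dots,p_{m'}$ be the sites with onset $s=s_j$, and write $d_i=d(\cdot,p_i)$.
Let $P_i(x)$ be the squared $g_{p_i}$-length of the tangential part of $x-p_i$, plus the square of its normal part.
Then $\Lambda^{-2}|x-p_i|^2\le P_i\le\Lambda^2|x-p_i|^2$, and $P_i=d_i^2+O(d_i^{2+\alpha})$ on $\GH$ for some $\alpha\in(0,1]$.
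We apply Lemma~\ref{lem:virtual} to the polynomials $P=\prod_iP_i$, $\sum_i\prod_{l\ne i}P_l$, and $1$, with $\eta$ small in terms of $m$, $\Lambda$, and $B$ only.
This fixes $N_0$ and yields $\ell,\tilde\ell,\ell_0\in\Lcal$ with
\[
\ell\ge P/2,\qquad \ell=c_id_i^2+O(d_i^{2+\alpha}),\qquad\tilde\ell(p_i)=c_i,\qquad\ell_0\ge1/2,
\]
where $c_i=\prod_{l\ne i}P_l(p_i)>0$.

For small $r>0$, set $f=\ell-r^2\tilde\ell$ and $W=[s+r,s+r+r^2]$.
There is $C_0\ge2$, independent of $r$, such that $f\ge0$ outside the disjoint balls $B_i=\{d_i\le C_0r\}$.
On $B_i\times W$, we have
\[
f=c_i\big(d_i^2-(t-s)^2\big)+O(r^{2+\alpha}).
\]
By~\eqref{eq:active}, for small $r$ and $t\in W$, we have $v^\dagger=\one_{\{d_i\le t-s\}}$ on $B_i$ and $v^\dagger=v_{j-1}$ outside the balls.
Since $0\le v\le1$, the product $(d_i^2-(t-s)^2)(v-v^\dagger)$ is nonnegative on $B_i\times W$.

Let $\psi$ be a probability density supported in $W$, with $\psi\le Cr^{-2}$ and $\norm\psi_{C^q}\le Cr^{-2q-2}$.
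The complement of the balls contributes at least $-Cr^{-2}e_{j-1}$ to $\int\psi\,a_f\dx t$.
Hence~\eqref{eq:leadtest} implies
\[
\int\psi\int_{B_i}\big|d_i^2-(t-s)^2\big|\,|v-v^\dagger|\dx S\dx t\le C\big(r^{4+\alpha}+r^{-2}e_{j-1}+r^{-2q-2}\Delta\big).
\]
The set $\{d_i\le r/2\}$ has area at least $cr^2$.
On it, for $t\in W$, the weight is at least $3r^2/4$, $v^\dagger=1$, and causality gives $v(x,t)\le v(p_i,s+3r)$.
Therefore
\[
1-v(p_i,s+3r)\le\beta:=C\big(r^\alpha+r^{-6}e_{j-1}+r^{-2q-6}\Delta\big).
\]
By causality again, $v(x,t)\ge1-\beta$ on all of $\GH$ as soon as $t\ge s+3r+d_i(x)$.
Since $v_j$ is the maximum of $v_{j-1}$ and the functions $\one_{\{t\ge s+d_i\}}$, we conclude that $e_j\le e_{j-1}+C(r+\beta)$.
Choosing $r$ as a small power of $\Delta$, or letting $r\to0$ if $\Delta=0$, proves~\eqref{eq:induction}.

Finally, \eqref{eq:leadtest} with $\ell_0$ and $\psi=1$ gives $\frac12\int(v-v^\dagger)_+\le C(\Delta+e_J)$.
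Together with~\eqref{eq:induction} for $j=J$, this proves both statements.
\end{proof}

\subsection{Unknown Tissue}
We now drop all knowledge of $d$ and work in $\Ccal$.
Even in analytic tissue, $\tau$ is only Lipschitz, with cones at the sites, kinks where fronts collide, and caustics.
The following notion covers these singularities.

\begin{definition}\label{def:tame}
The map $\tau$ is \emph{tame} at $x_0$ if there are a closed analytic coordinate disc $V$ around $x_0$, a compact interval $W$ whose interior contains $\overline{\tau(V)}$, and functions $\Psi,H$ that are real analytic near $V\times W$, with the following property.
For almost every $x\in V$, $\tau(x)$ is the unique minimizer of $H(x,\cdot)$ on $\{t\in W:\Psi(x,t)=0\}$.
\end{definition}

For example, a minimum of finitely many analytic functions $\tau_i$ is tame, with $\Psi=\prod_i(t-\tau_i)$ and $H=t$.
The functions $\Psi$ and $H$ appear only in the proofs and are not used by the reconstruction.

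\begin{lemma}\label{lem:tame}
If $\tau$ is tame at every point of a compact set $K$, then there are $C,\theta>0$ with $\Ecal_K(v)\le C\varepsilon(v)^\theta$ for all $v\in\Ccal$.
\end{lemma}
\begin{proof}
By compactness, we may assume that $K$ lies in the interior of one disc $V$.
Take admissible cutoffs $\chi(x)$, equal to $1$ on $K$ and supported in a thin normal tube over $V$, and $\psi(t)$, equal to $1$ on $\tau(V)$ and supported in $W$.
We omit the index $n$, which is chosen as for~\eqref{eq:eps}.
Set $\nu=\chi\psi\mu$ and $D(x,t)=H(x,t)-H(x,\tau(x))$.
Since every $\mu_x$ has mass one, Lemma~\ref{lem:test} gives
\begin{align}
\int\chi(1-\psi)\dx\mu&=-\int\chi\psi\dx w\le\epsilon,\qquad
\int\Psi^2\dx\nu=\int\chi\psi\Psi^2\dx w\le\epsilon,\label{eq:two}\\
\int D\dx\nu&=\int\chi\psi H\dx w+\int\chi(1-\psi)H(x,\tau(x))\dx\mu\le C\epsilon.\label{eq:three}
\end{align}

We use the following facts on globally subanalytic sets and functions~\cite{Dr96}.
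The class is closed under first-order definitions.
Functions in it are continuous off a set of lower dimension.
Bounded sets of dimension at most one are finite unions of points and arcs of finite length.
A positive function of $\eta>0$ is bounded below by a power of $\eta$ near $0$.

The minimizer in Definition~\ref{def:tame} is such a function of $x$ on the set where it exists and is unique.
After changing $\tau$ on a null set, there is thus a closed subanalytic set $Z\subset V$ of dimension at most one, containing $\partial V$, off which $\tau$ equals this minimizer and is continuous.
The compact sets $V_\eta=\{x\in V:\operatorname{dist}(x,Z)\ge\eta\}$ satisfy $|V\setminus V_\eta|\le C\eta$.

Within $V_\eta\times W$, the function $|\Psi|$ is positive on the compact set $\{D\le-\eta\}$.
Likewise, $|\Psi|+|D|$ is positive on the compact set $\{|t-\tau|\ge\eta\}$.
Both minima, taken to be $1$ for an empty set, are positive subanalytic functions of $\eta$.
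Hence there is $b\ge1$ such that, on $V_\eta\times W$ and for small $\eta$,
\[
D\le-\eta\ \Longrightarrow\ |\Psi|\ge\eta^b,\qquad\quad
|t-\tau|\ge\eta\ \Longrightarrow\ |\Psi|+|D|\ge\eta^b .
\]
The spatial marginal of $\nu$ is at most $S$.
The first implication and~\eqref{eq:two} therefore give $\int D_-\dx\nu\le C(\eta+\eta^{-2b}\epsilon)$.
Optimizing $\eta$ and using~\eqref{eq:three}, we obtain $\int|D|\dx\nu\le C\epsilon^{1/(2b+1)}$.
The second implication now yields, for all small $\eta$,
\[
\Ecal_K(v)\le T\epsilon+\int|t-\tau|\dx\nu\le T\epsilon+C\eta+C\eta^{-b}\big(\epsilon^{1/2}+\epsilon^{1/(2b+1)}\big).
\]
We conclude by choosing $\eta$ as a small power of $\epsilon$.
\end{proof}

Next, we show that all singularities of analytic eikonal maps are tame, without any genericity assumption.
A \emph{first-arrival path} to $x$ is a shortest path to $x$ from a site that attains the minimum in~\eqref{eq:eikonal}.
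By the Arzel\`a--Ascoli theorem, first-arrival paths to points $x\to x_0$ subconverge to a first-arrival path to $x_0$.

\begin{lemma}\label{lem:eikonal}
Let $\tau$ be given by~\eqref{eq:eikonal}, and let $d$ be analytic on an open set $O$.
If all first-arrival paths to $x_0$ lie in $O$, then $\tau$ is tame at $x_0$.
\end{lemma}
\begin{proof}
Let $t_0=\tau(x_0)$ and $\Psi_0=(t-t_0)^2-d(x,x_0)^2$, which is analytic for $x$ near $x_0$.
If $x_0$ is a site, then $\tau=t_0+d(\cdot,x_0)$ near $x_0$ by~\eqref{eq:active}, and we take $\Psi_0$ and $H=-t$.

Otherwise, the first-arrival paths to $x_0$ are nonconstant $g$-geodesics.
For a site $x_j$ attaining the minimum, let $\gamma_y$ be the unit speed geodesic from $x_j$ with initial angle $y$.
Let $Y_j$ be the closed set of angles of first-arrival paths.
Near each of its points, $Y_j$ is the solution set of the analytic equation $\gamma_y(t_0-t_j)=x_0$.
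Its accumulation points thus form an open and closed set, so $Y_j$ is finite or the whole circle.

Suppose that some $Y_j$ is the whole circle.
The arrival direction at $x_0$ is a continuous injective function of $y$, so it takes all values.
Every $x$ near $x_0$ then lies on a first-arrival path to $x_0$, and $\tau(x)=t_0-d(x,x_0)$.
We take $\Psi_0$ and $H=t$.

It remains to treat finitely many first-arrival paths.
Fix one of them, and shift the angle so that it is $\gamma_0$.
For small $\rho>0$, define
\[
c(y)=\gamma_y(t_0-t_j-\rho),\qquad \phi(x,y)=t_0-\rho+d(c(y),x).
\]
Then $\phi$ is analytic near $(x_0,0)$, and $\tau(x)\le\phi(x,y)$ for real $y$ by the triangle inequality.
We record two further properties.

First, $\phi(x_0,\cdot)$ has a minimum at $0$ and is not constant.
Indeed, if $\phi(x_0,y)=t_0$, then the broken path through $c(y)$ is a first-arrival path, so $y\in Y_j$.

Second, $\partial_y\nabla_x\phi(x_0,0)\ne0$.
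Since $\gamma_0$ minimizes beyond $c(0)$, this point is not conjugate to $x_j$.
Hence $c'(0)$ is nonzero, and it is orthogonal to $\gamma_0$ by the Gauss lemma.
The vector $\nabla_x\phi(x_0,y)$ is the unit vector at $x_0$ pointing away from $c(y)$, so it turns with nonzero speed.

Consequently, there are a coordinate $x^l$ and a complex disc $\{|y|\le r\}$ such that $0$ is the only zero of $\partial_y\phi(x_0,\cdot)$ in the disc, and $\partial_{x^l}\phi(x,\cdot)$ is injective on it for all $x$ near $x_0$.
For such $x$, let $y_1(x),\dots,y_M(x)$ be the zeros of $\partial_y\phi(x,\cdot)$ in the disc, counted with multiplicity.
By the residue theorem, the power sums of the values $\phi(x,y_i(x))$ are real analytic in $x$.
Hence so is
\[
\prod_{i=1}^M\big(t-\phi(x,y_i(x))\big).
\]
Let $\Psi$ be the product of these functions over all first-arrival paths to $x_0$.

For $x$ near $x_0$, a first-arrival path to $x$ is close to one of those to $x_0$.
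It therefore passes through some $c(y)$ with real $|y|<r$, and $\tau(x)=\phi(x,y)$.
This $y$ minimizes $\phi(x,\cdot)$, so $\Psi(x,\tau(x))=0$.

We claim that, for almost every $x$, nonreal critical points do not produce real zeros of $\Psi(x,\cdot)$.
Off a closed null set, the number of distinct zeros $y_i(x)$ is constant, and they are locally analytic in $x$.
Suppose that $y_i(x)\notin\R$ and $\operatorname{Im}\phi(x,y_i(x))=0$ on a set of positive measure.
The derivative of this imaginary part vanishes almost everywhere on that set.
Since $\partial_y\phi=0$ at $y_i$, the number $(\partial_{x^l}\phi)(x,y_i(x))$ is real there.
But then $\partial_{x^l}\phi(x,\cdot)$ takes the same value at $y_i$ and $\overline{y_i}$, which contradicts injectivity.

Thus, for almost every $x$, each real zero of $\Psi(x,\cdot)$ is a value $\phi(x,y)\ge\tau(x)$ with real $y$.
Definition~\ref{def:tame} holds with $H=t$.
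\end{proof}

\begin{theorem}[H\"older rate in unknown tissue]\label{th:holder}
Let $\tau$ be given by~\eqref{eq:eikonal}, and let $d$ be analytic on an open set $O$.
Let $K$ be a compact set such that all first-arrival paths to points of $K$ lie in $O$.
In particular, $K=\GH$ is allowed if $O=\GH$.
For every waveform there are $C,\theta>0$, depending on $\tau$, $K$, $k$, the torso, and $\kappa$, such that
\[
\Ecal_K(v)\le C\big(\Delta(v)+e^{-\sqrt{N_\Sigma}}\big)^\theta\qquad\text{for all }v\in\Ccal .
\]
Hence every reconstruction satisfies $\Ecal_K(v)\le C\delta^\theta$ if $N_\Sigma\ge\log^2(1/\delta)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:tame} and~\ref{lem:eikonal}, and recall that $\Delta(v)\le3\delta$ for a reconstruction.
\end{proof}

\begin{remark}[Finite weight]
The constraint in Theorem~\ref{th:holder} can be replaced by a penalty.
Suppose that the energy $\frac12\norm{A[k*v]-z}^2+\lambda R_0(v)$ of $v$ does not exceed that of $v^\dagger$.
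Then $\Delta(v)\le2\delta$, and the negative temporal variation $\mathcal N(x)$ of $v(x,\cdot)$ satisfies $\int\mathcal N\dx S\le\delta^2/(4\lambda)$.
The function $\min\{1,\sup_{s\le t}v(x,s)\}$ belongs to $\Ccal$ and differs from $v$ by at most $\mathcal N(x)$.
By~\eqref{eq:apriori} and $L^1(\GH)\subset H^{-2}(\GH)$, the same rate follows for every $\lambda\ge\delta$.
\end{remark}

\begin{remark}[Finite elements]
Consider the $P_1\otimes P_1$ functions of~\cite{Ha26}, with mesh size and time step $O(h)$, whose nodal values increase monotonically from $0$ at $t=0$ to $1$ at $t=T$.
Their lifts to $\GH$ form a polytope $\Ccal_h\subset\Ccal$.
If $\tau>0$ is Lipschitz, the nodal interpolant of $v^\dagger$ lies in $\Ccal_h$ and differs from $v^\dagger$ only where $|t-\tau|\le Ch$.
Let the discrete forward map have error at most $\eta_h$ on $\Ccal_h$.
Comparison with the interpolant shows that the least-squares solution $v_h\in\Ccal_h$ has $\Delta(v_h)\le2\delta+2\eta_h+Ch^{1/2}$.
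Theorem~\ref{th:holder} thus gives a convergence rate to the true beat for a convex quadratic program.
\end{remark}

\subsection{Lines of Block}
The interface to be recovered need not be analytic.
A passing front turns its spatial shape into a function of time, and temporal detail is not damped by the torso.

\begin{theorem}[Rough lines of block]\label{th:block}
Assume~\eqref{eq:sharp}.
Let $(y_1,y_2)$ be analytic coordinates near a square $V=[-1,1]^2$ in $\GH$, and let $K$ be a compact subset of its interior.
Let $\rho>0$ and $[t_0-\rho,t_0+4\rho]\subset[0,T]$.
Let $b:\R\to[-\frac12,\frac12]$ be H\"older continuous with exponent $\beta\in(0,1]$, and set $E=\{y\in V:y_1>b(y_2)\}$.
Suppose that
\[
\tau=t_0+\rho y_2\ \text{ on }E,\qquad\tau\ge t_0+4\rho\ \text{ on }V\setminus E .
\]
Then, for all $v\in\Ccal$ and $t\in[t_0+2\rho,t_0+3\rho]$,
\[
\norm{v(\cdot,t)-\one_E}_{L^1(K)}\le C\big(\Delta(v)+e^{-\sqrt{N_\Sigma}}\big)^\theta .
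\]
The constants depend on $b$ only through $\beta$ and its H\"older constant, and they do not depend on the values of $\tau$ outside $E$.
\end{theorem}
\begin{proof}
Choose $\chi(x)$ as in the proof of Lemma~\ref{lem:tame}.
Let $\psi(t)$ be an admissible cutoff that equals $1$ on $[0,t_0+3\rho]$ and vanishes for $t\ge t_0+4\rho$.
Set $\Psi=t-t_0-\rho y_2$.
The function $\chi\psi\Psi^2$ vanishes on the graph of $\tau$, so $\int\chi\psi\Psi^2\dx\mu\le\epsilon$ with $\epsilon$ as in~\eqref{eq:eps}.

Let $b_\eta$ be a mollification of $b$ at scale $\eta\in(0,1)$.
Both parts of Lemma~\ref{lem:test} together give
\[
\Big|\int\chi\psi\,\big(b_\eta((t-t_0)/\rho)-y_1\big)\dx w\Big|\le C\eta^{-q-3}\epsilon .
\]
Moreover, $|b_\eta((t-t_0)/\rho)-b(y_2)|\le C(\eta^\beta+|\Psi|^\beta)$.
Set $m(x)=\int\psi\dx\mu_x\in[0,1]$.
The corresponding quantity for $\mu^\dagger$ is $\one_E$, and $(b(y_2)-y_1)(m-\one_E)\ge0$ on $V$.
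Hence
\[
X:=\int\chi\,|b(y_2)-y_1|\,|m-\one_E|\dx S=\int\chi\psi\,(b(y_2)-y_1)\dx w\le C\big(\eta^{-q-3}\epsilon+\eta^\beta+\epsilon^{\beta/2}\big).
\]
For $\eta$ a small power of $\epsilon$, the right-hand side is bounded by a power of $\epsilon$.
The strip $\{|b(y_2)-y_1|\le\sqrt X\}$ has area at most $C\sqrt X$, so $\norm{m-\one_E}_{L^1(K)}\le C\sqrt X$.
Finally, $\Psi\ge\rho$ at all times after $t_0+2\rho$.
For the stated $t$, this gives $0\le m(x)-v(x,t)\le\rho^{-2}\int\psi\Psi^2\dx\mu_x$, and the integral of the last term over $K$ is at most $C\epsilon$.
\end{proof}

\section{Baseline Methods}
We now show that temporal coupling, nonlinearity, and some hypothesis on the tissue beyond finite smoothness are all needed.
The \emph{worst-case error} of a method on a class of beats is the supremum of its error over that class and over all data with noise level $\delta$.

\begin{theorem}[Logarithmic lower bounds]\label{th:lower}
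The following bounds hold for small $\delta$, uniformly in the number and placement of the electrodes.
\begin{enumerate}
\item Let $U$ be the unit step, and consider the beats of Theorem~\ref{th:block} with $1$-Lipschitz $b$ and $K=[-\frac34,\frac34]^2$.
Every method that computes the frame at time $t$ from $z(t)$ alone has worst-case error at least $c\log^{-4}(1/\delta)$ in $L^1(K\times[t_0+2\rho,t_0+3\rho])$.
\item Let $g$ be the pullback of a round metric of diameter at most $T$ under an analytic diffeomorphism from $\GH$ to the sphere, and let $U(L)\ne0$.
Consider the beats with one unknown site and onset time $0$.
Every continuous affine method, including Tikhonov regularization with any fixed quadratic space--time penalty, has worst-case error at least $c\log^{-3}(1/\delta)$ for $u^\dagger$ in $L^1(\GH\times\T)$.
\item Fix an integer $s\ge1$, an analytic metric $g$, and one site with onset time $0$ and $\max\tau<T$.
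Consider the beats from this site for all smooth metrics within $C^s$-distance $1$ of $g$.
Every method has worst-case error at least $c\log^{-s-1}(1/\delta)$ for $\tau$ in $L^1(\GH)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the spirit of~\cite{Ma01}, we construct perturbations of polynomial size in $1/n$ that change the data by at most $Ce^{-cn}$.
We then take $n$ of order $\log(1/\delta)$, so that this change is at most $\delta$.

(1) Let $J=n^2+1$, and let $h_1,\dots,h_J$ be the tent functions with slopes $\pm1$ over the intervals of the uniform partition of $[-\frac12,\frac12]$.
For $a\in\R^J$ with $|a|_\infty=1$, let $E_a$ be the set defined by $b=\sum_ja_jh_j$, and put $\tau=T$ outside $E_a$.
By the Borsuk--Ulam theorem, there is $a$ such that $E_a$ and $E_{-a}$ have the same moments $\int y_1^{\alpha_1}y_2^{\alpha_2}\dx y$ for all $\alpha_1,\alpha_2<n$.
By~\eqref{eq:leads}, each lead field times the area element lies within $Ce^{-cn}$ of the span of these monomials on $V$.
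During $[t_0+2\rho,t_0+3\rho]$, the data of the two beats therefore differ by at most $Ce^{-cn}$, and noise can make them equal on this interval.
The true frames differ on a subset of $K$ with area at least $cJ^{-2}$.

(2) Let $u_y$ be the potential for the site $y$.
Let $Y$ be a real spherical harmonic of odd degree $n$, normalized by $\int|Y|\dx y=1$ in the round measure.
By the Funk--Hecke formula,
\[
\bar u(x,t):=\int u_y(x,t)Y(y)\dx y=h(t)Y(x),\qquad|h|\le C .
\]
We have $\int_\T u_y(x,t)\dx t=\text{const}-U(L)\,d(x,y)$.
Thus $|\int_\T h\dx t|$ is a fixed positive multiple of the Legendre integral
\[
\int_{-1}^1\arcsin(\xi)P_n(\xi)\dx\xi=\pi\Big(\frac{(n-2)!!}{(n+1)!!}\Big)^2\ge cn^{-3},
\]
and $\norm{\bar u}_{L^1}\ge cn^{-3}$.
Spherical harmonic expansions of analytic functions decay exponentially, so~\eqref{eq:leads} gives $\norm{A[\bar u]}\le Ce^{-cn}\le\delta$.
Let the method have linear part $\mathcal B$ and worst-case error $e_*$.
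Integrating its noise-free errors against $Y$, which has mean zero, gives $\norm{\mathcal BA[\bar u]-\bar u}_{L^1}\le e_*$.
Using $A[\bar u]$ as noise gives $\norm{\mathcal BA[\bar u]}_{L^1}\le2e_*$.
Hence $3e_*\ge cn^{-3}$.

(3) Let $(r,\vartheta)$ be geodesic polar coordinates at the site, and let $0\ne\eta\ge0$ be a smooth function supported in a small interval of positive radii.
Set $a=c_0n^{-s-1}$.
For small $c_0$, the maps $(r,\vartheta)\mapsto(r\pm a\eta(r)\sin n\vartheta,\vartheta)$ are diffeomorphisms that are $C^{s+1}$-close to the identity.
They push $g$ forward to two metrics in the class.
The corresponding fronts at time $t$ are $r=t\pm a\eta(t)\sin n\vartheta$, so the activation maps differ by at least $ca$ in $L^1$.

Let $j(r,\vartheta)$ be the area element.
At time $t$, the integrals of $\ell_i$ over the two activated regions differ by $\int_0^{2\pi}\Xi(\vartheta,n\vartheta)\dx\vartheta$, where
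\[
\Xi(\vartheta,y)=\int_{t-a\eta(t)\sin y}^{t+a\eta(t)\sin y}\ell_i(r,\vartheta)\,j(r,\vartheta)\dx r .
\]
This function is smooth and odd in $y$, so $\Xi=\sum_{l\ne0}\Xi_l(\vartheta)e^{ily}$.
By~\eqref{eq:leads}, the coefficients $\Xi_l$ are holomorphic and uniformly bounded in a fixed strip.
Shifting the contour gives $|\int_0^{2\pi}\Xi_l(\vartheta)e^{iln\vartheta}\dx\vartheta|\le Ce^{-c|l|n}$.
After summation over $l$ and convolution with $k$, the data differ by at most $Ce^{-cn}$.
\end{proof}

\section{Conclusion}
For activation fronts of known waveform, convex space--time priors can change the degree of ill-posedness of ECGI.
With known travel times and a bound on simultaneous sites, the $\ell^\infty$-coupling of the surface gradient and a temporal filter gives exact recovery from finitely many electrodes.
In unknown analytic tissue, a purely temporal prior gives a H\"older rate.
For a sharp upstroke, it also resolves rough lines of block, which frame-by-frame methods can only recover logarithmically.

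The results have clear limits.
They concern idealized experts, and we do not prove that the training procedure of~\cite{Ha26} finds them.
The model has one activation per point, a spatially uniform waveform, and propagation along the surface.
As in~\cite{Ha26}, the electrodes measure absolute potentials, and the proof of Theorem~\ref{th:exact} relies on this through the nonnegative combinations of lead fields.
Assumption (A1) excludes conductivity jumps at organ boundaries.
Finally, the number $N_0$ and the H\"older exponents are not explicit, and the exponent obtained in Theorem~\ref{th:exact} deteriorates with the number of onset times.

\end{document}
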